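# Linear Inequalities in Polynomially Many Queries and n·polylog(mn/ε) Bits of Storage

Claude

*Autonomous unpublished manuscript*

## I. Statement of Problem and Main Results

**1. The storage problem.** Let $H_1,\dots,H_m$ be closed half-spaces of $E_n$ with a non-empty intersection $A$. The relaxation method of Agmon **(1)** and of Motzkin and Schoenberg **(14)** seeks a point of $A$ by repeatedly moving toward, or into, the half-space furthest from the current point. It is economical in two ways. It sees the system only through that one half-space, so the system may be too large to list. It also remembers only one point.

The method is slow, however. The number of steps needed for accuracy $\varepsilon$ is not polynomial in $\log(1/\varepsilon)$ **(7)**. The ellipsoid method **(8)** and the rescaled forms of relaxation **(2; 6)** remove this defect by changing the metric as they proceed. They store the metric, which takes about $n^2$ numbers.

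Can one keep both economies and still be polynomial? We show that a randomized procedure can, up to a factor polynomial in $\log(mn/\varepsilon)$ in the storage.

We use the model of Woodworth and Srebro **(18)** in its randomized form **(12; 13)**. A procedure puts *queries* to an oracle. Its *storage* is the largest number of bits that it carries from one query to the next. Between queries it may compute freely and draw fresh random numbers. The oracle follows a fixed rule, so that a repeated query receives the same answer. The procedure knows $n$, $m$ and $\varepsilon$, but it cannot ask for an inequality by its index.

**2. Statement of the main theorems.** Throughout, $B$ is the closed euclidean unit ball, $0<\varepsilon\le\frac12$, and

$$h=\lceil\log(2mn/\varepsilon)\rceil .$$

All implied constants are absolute. We call a randomized procedure *economical* if it makes $(nh)^{O(1)}$ queries, has storage $O(nh^7)$, and succeeds with probability at least $\frac23$.

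**THEOREM 1.** *Suppose that the oracle, given $x$, either reports that $x\in A$ or returns a half-space $H_i$ furthest from $x$.*

CASE 1. *If $A$ meets $B$, an economical procedure finds a point within distance $\varepsilon$ of every $H_i$.*

CASE 2. *If $A$ contains a ball of radius $\varepsilon$ with center in $B$, an economical procedure finds a point of $A$.*

When an interior point is known, any violated inequality will serve.

**THEOREM 2.** *Suppose that $\rho B\subset A\subset B$ for a given $\rho>0$. Suppose that the oracle, given $x$, either reports that $x\in A$ or returns a hyperplane separating $x$ from $A$. For any unit vector $b$, an economical procedure, with $\rho\varepsilon$ in place of $\varepsilon$ in the definition of $h$, finds a point of $A$ at which $\langle b,\cdot\rangle$ is within $\varepsilon$ of its minimum over $A$.*

The finite description of the problem need only be approximate.

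**THEOREM 3.** *There is an absolute constant $C$ with the following property. Let $f$ be convex and 1-Lipschitz on $B$, with $|f(0)|\le1$. Suppose that $f$ is uniformly within $(\varepsilon/nh)^C$ of a maximum of $m$ affine functions. If the oracle returns the value and a subgradient of $f$ at any point of $B$, then an economical procedure finds $x\in B$ with $f(x)\le\min_Bf+\varepsilon$.*

An application to infinite families of half-spaces is given in § 12.

**3. Remarks.** (a) About $n\log(1/\varepsilon)$ bits are needed merely to specify the answer **(18)**. If $m$ and $1/\varepsilon$ are at most quasi-polynomial in $n$, our storage is therefore optimal up to a power of $\log n$, and the number of queries is polynomial in $n$. The storage remains $o(n^2)$ as long as $h=o(n^{1/7})$.

(b) Woodworth and Srebro **(18**, Question 2**)** asked whether convex functions can be minimized to superpolynomial accuracy with nearly linear storage and polynomially many queries. The recursive methods of **(4)** divide the quadratic storage by $p$, at the price of a $p$th power in the number of queries. We know of no published method, even for maxima of polynomially many affine functions, which is polynomial in $n$ and $\log(1/\varepsilon)$ and has storage $n^{2-\Omega(1)}$.

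Most of the progress has been negative. Marsden, Sharan, Sidford and Valiant **(12)** showed that small storage forces a superlinear number of queries, and **(13)** gives stronger bounds. For general convex sets, with an arbitrary separation oracle and no interior point given, Blanchard **(3)** showed that nearly linear storage forces a power of $1/\varepsilon$; see also **(19)**.

Theorem 3 answers the randomized form of the question affirmatively when $m$ and $1/\varepsilon$ are quasi-polynomial. This class includes the hard functions of **(12)**, which have polynomially many pieces. No family of that kind can yield a superpolynomial lower bound against storage $O(nh^7)$.

(c) Our procedure also changes the metric, but it never stores it. It stores $h^{O(1)}$ random vectors and shoots rays along sums of them. Whenever it needs the metric, it rebuilds it from the facets that these rays strike. Blanchard **(3**, § 3.1**)** noted, as an obstacle to lower bounds, that a random subspace of small dimension meets every facet of a cube. Part II turns this phenomenon into a way of rounding an arbitrary symmetric polytope.

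(d) We do not settle the question of **(18)** for all convex functions, for which $\log m$ may exceed $n$, or for deterministic procedures. The degree of our polynomial is large, and we have not tried to reduce it.

## II. Gaussian Estimates for Polyhedral Seminorms

**4. Decrease of the mean.** In this part $|\cdot|$ is a euclidean norm, $x$ is a standard Gaussian vector for it, and

$$\gamma(z)=\max_{i\le m}|\langle g_i,z\rangle|,\qquad \Lambda=\max_i|g_i|>0,\qquad \mu=\mathbf E\gamma(x).$$

Since $h\ge\log 2m$, we have the standard estimates

$$\sqrt{2/\pi}\,\Lambda\le\mu\le\sqrt{2h}\,\Lambda,\qquad \mathbf E\gamma(x)^2\le\mu^2+\Lambda^2\le3\mu^2. \tag{2.1}$$

The bound on the second moment is the Gaussian Poincaré inequality. For a positive definite $S$, let $\mu(\gamma,S)$ be the mean of $\gamma$ under the centered Gaussian law with covariance $S^{-1}$. By Jensen's inequality it does not increase when $S$ increases.

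The proof of the first lemma is Nazarov's argument **(15)**.

**LEMMA 1.** *The random variable $\log\gamma(x)$ has density at most $7h$.*

*Proof.* Consider the facets $F$ of $\{\gamma\le\lambda\}$, of which there are at most $2m$. Let $d_F$ be the distance from the origin to the hyperplane of $F$, and let $a_F$ be the integral of the Gaussian density over $F$. By the coarea formula, the density at $\log\lambda$ is $\sum d_Fa_F$.

The outward normal half-cylinders on the facets have disjoint interiors. The one on $F$ has Gaussian measure

$$a_F\int_0^\infty e^{-d_Fu-u^2/2}\,du\ \ge\ \frac{a_F}{d_F+1}.$$

Hence the facets with $d_F\le2\sqrt h$ contribute at most $2\sqrt h(2\sqrt h+1)\le6h$. Each other facet contributes at most $d_Fe^{-d_F^2/2}\le e^{-d_F^2/4}\le1/(2m)$. ∎

We now fix

$$\omega=2^{-15}/h,\qquad \beta=(\omega/40)^2 .$$

**LEMMA 2.** *Let $S\succeq I$ and $\mu\ge4\sqrt{2n}/\omega$. Suppose that $g=\nabla\gamma(x)$ satisfies $g^TS^{-1}g\le2$ with probability at least $1-30\beta$. Then*

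$$\mu(\gamma,S)\le(1-\omega/4)\mu .$$

*Proof.* Write $x=u+v$, where $u,v$ are independent centered Gaussian vectors with covariances $S^{-1}$ and $I-S^{-1}$. Put $\mu'=\mathbf E\gamma(u)=\mu(\gamma,S)$ and $\mu''=\mathbf E\gamma(v)$.

We have $\gamma(x)=\langle g,x\rangle\le\langle g,u\rangle+\gamma(v)$. On the event in the hypothesis, $\langle g,u\rangle\le\sqrt2\,|S^{1/2}u|$. On its complement we use $\langle g,u\rangle\le\gamma(u)$, Schwarz's inequality and (2.1). This gives

$$\mu-\mu''\le\sqrt{2n}+\sqrt{90\beta}\,\mu\le\omega\mu/2. \tag{2.2}$$

Next, $\gamma(u+v)+\gamma(u-v)\ge2\max\{\gamma(u),\gamma(v)\}$, and $u-v$ has the law of $x$. Thus $\mathbf E\max\{\gamma(u),\gamma(v)\}\le\mu$, which may be written

$$\mathbf E|\gamma(u)-\gamma(v)|\le(\mu-\mu')+(\mu-\mu''). \tag{2.3}$$

By (2.1) and the Paley–Zygmund inequality, $\gamma(u)\ge\mu'/2$ with probability at least $1/12$. Put $\theta=1/(336h)$. By independence and Lemma 1, applied to $\gamma(S^{-1/2}\,\cdot)$, the probability that $|\log\gamma(u)-\log\gamma(v)|\le\theta$ is at most $1/24$. The left side of (2.3) is therefore at least

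$$\frac1{24}\cdot\frac{\mu'}2\cdot\frac\theta2\ \ge\ \omega\mu'.$$

With (2.2) we obtain $(1+\omega)\mu'\le(1+\omega/2)\mu$, and the lemma follows. ∎

**5. Gradients obtained from a small table.** The hypothesis of Lemma 2 could be secured by sampling gradients at more than $n$ independent points. We cannot store so many points. The next lemma shows that sums of $O(h^4)$ vectors do as well. Its first half is close to the theorem of Klartag and Regev **(9)** on sampling by random subspaces. Its second half is the leave-one-out argument used in **(5)**.

Put

$$s=\lceil2\log(2m/\beta)\rceil=O(h),\qquad k=\lceil16s/\beta\rceil=O(h^3),\qquad N=\lceil4n/\beta\rceil=O(nh^2).$$

A *table* is an array of independent standard Gaussian vectors $z_{i,a}$ $(i\le s,\ a\le k)$. A *word* is an element $w$ of $\{1,\dots,k\}^s$. For each word the vector

$$x_w=s^{-1/2}(z_{1,w_1}+\dots+z_{s,w_s})$$

is standard Gaussian.

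**LEMMA 3.** *Draw a table and $N$ independent uniform words $w$, and put*

$$G=I+\sum_w\nabla\gamma(x_w)\nabla\gamma(x_w)^T .$$

*With probability at least $0.9$, the matrix $G$ has the following property: for a new standard Gaussian vector $x$,*

$$\mathbf P_x\{\nabla\gamma(x)^TG^{-1}\nabla\gamma(x)>1\}\le30\beta .$$

*Proof.* Outside a null set, $\nabla\gamma$ takes at most $2m$ values. Let $p_e$ be the probability that $\nabla\gamma(x)$ equals the value $e$. Let $q_e$ be the fraction of all $k^s$ words for which $\nabla\gamma(x_w)=e$. Then $\mathbf Eq_e=p_e$.

Nelson's hypercontractive inequality **(16)** implies that two standard Gaussian vectors with correlation $r\in[0,1]$ both fall in a set of measure $p$ with probability at most $p^{2/(1+r)}\le p^{2-2r}$. The correlation of $x_w$ and $x_{w'}$ is the fraction of places at which $w$ and $w'$ agree. For independent uniform words, the places agree independently, each with probability $1/k$. Hence, if $p_e\ge\exp(-s/2)$,

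$$\mathbf Eq_e^2\le p_e^2\Big(1+\frac{p_e^{-2/s}-1}{k}\Big)^s\le p_e^2\Big(1+\frac{4s}k\Big).$$

By Chebyshev's inequality, $q_e<p_e/2$ with probability at most $16s/k\le\beta$. The remaining values have total probability at most $2m\exp(-s/2)\le\beta$. Therefore

$$\mathbf E\sum_e(p_e-2q_e)_+\le2\beta. \tag{2.4}$$

Now fix the table. The $N$ gradients are independent samples from $q$. Let $g$ be one more sample, and put $G'=G+gg^T$. The numbers $e^TG'^{-1}e$, taken over the $N+1$ samples $e$, are exchangeable and have sum at most $n$. If $g^TG^{-1}g>1$, then $g^TG'^{-1}g>\frac12$. This event thus has probability at most $2n/N\le\beta/2$.

By (2.4), the $p$-measure of $\{e:e^TG^{-1}e>1\}$ has expectation at most $3\beta$. Markov's inequality completes the proof. ∎

## III. The Procedure

**6. The main proposition.** All three theorems follow from the next statement. From now on $\|\cdot\|$ is the original norm of $E_n$, and

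$$K(t)=\{x\in B:f(x)\le t\}.$$

**PROPOSITION.** *Let $f$ be convex and 1-Lipschitz on $B$, with $f(x^*)\le0$ for some $x^*\in B$. Suppose that there are affine functions $\ell_1,\dots,\ell_m$ with*

$$\max_i\ell_i\le f\le\max_i\ell_i+\delta\ \text{ on }B,\qquad\delta=(\varepsilon/nh)^{C_0},$$

*where $C_0$ is a sufficiently large absolute constant. Suppose that the oracle, given $y\in B$ and $t>0$, either reports that $y\in K(t)$ or returns $a\ne0$ with $\langle a,x-y\rangle\le0$ for all $x\in K(t)$. Then an economical procedure finds a point of $K(\varepsilon)$.*

For $y\notin B$ we take $a=y$ and make no query.

Let $P$ be the least power of 2 above $(nh)^{C_1}$, where $C_1$ is a large absolute constant. Put $L=\lceil\log(nh/\varepsilon)\rceil$, so that $\log P=O(L)$ and $L=O(h)$.

As in the method of centers **(17)**, we follow central points $c_j$ of the shrinking sets

$$K_j=K(t_j),\qquad t_j=2(3/4)^j\qquad(j=0,1,\dots,J).$$

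Here $J=O(L)$ is the first index with $t_J\le\varepsilon$. The output is $c_J$.

We also maintain a growing list of vectors $g$, called *rows*, and we put

$$S=\sum_ggg^T,\qquad |z|=(z^TSz)^{1/2},\qquad U=\{z:|z|\le1\}.$$

Neither the rows nor $S$ are stored. Each row is recomputed from a short description when it is needed. The list always contains the coordinate vectors and has at most $P$ members. In *normalized coordinates* $S=I$, and rows and normals are transformed as linear forms.

The following seminorms are used in the analysis only:

$$\kappa_j(z)=\inf\{\lambda>0:c_j\pm z/\lambda\in K_j\},\qquad\gamma_j(z)=\max_i\frac{|\langle\nabla\ell_i,z\rangle|}{t_j-\ell_i(c_j)}.$$

At the end of stage $j$ we shall have

$$t_j-f(c_j)\ge2^{-j},\qquad1-\|c_j\|\ge2^{-j}, \tag{3.1}$$

$$K_j-K_j\subset P^6(K_j-c_j), \tag{3.2}$$

$$\mu(\gamma_j,S)\le P. \tag{3.3}$$

Stored vectors have dyadic coordinates of $O(L)$ bits. We shall always have $I\preceq S\preceq2^{O(L)}I$, with a constant independent of the working precision. Hence the errors caused by rounding and by $\delta$ can be made smaller than any prescribed power of $1/P$, in either norm. It suffices to use a large enough multiple of $L$ bits and a large enough $C_0$. We call such errors *negligible*.

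**7. The rows.** Stage $j$ adds rows of two kinds. Write $c=c_j$.

*Rows for the ball.* Let $b$ be the power of 4 with $b\le1-\|c\|^2<4b$. We add $c/b$ and the $n$ coordinate vectors divided by $\sqrt b$. Note that $c\pm z\in B$ if and only if

$$\|z\|^2+2|\langle c,z\rangle|\le1-\|c\|^2 .$$

It follows that these rows satisfy

$$|\langle g,z\rangle|\le2\kappa_j(z)\qquad\text{for all }z. \tag{3.4}$$

It also follows that, once they have been added, $|z|\le\frac13$ implies $c\pm z\in B$. If moreover $\gamma_j(z)\le1-2^j\delta$, then (3.1) gives $\ell_i(c\pm z)\le t_j-\delta$ for every $i$, so that $c\pm z\in K_j$. Consequently

$$\gamma_j(z)\le\kappa_j(z)\le\max\Big\{\frac{\gamma_j(z)}{1-2^j\delta},\ 3|z|\Big\}. \tag{3.5}$$

*Rows from rays.* Let $z\neq0$ be a dyadic vector. By (3.1), $K_j\supset c+2^{-j}B$. Bisection with $O(L)$ queries therefore finds $\tau>0$ such that one of the points $c\pm\tau z$, say $y$, lies outside $K_j$, while $\tau\kappa_j(z)-1$ is negligible. Let $a$ be the normal returned at $y$, and put

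$$g=a/\langle a,y-c\rangle .$$

Then $\|g\|\le2^j$, and $\langle g,\cdot\rangle\le1$ on $K_j-c$. Thus

$$|\langle g,u\rangle|\le\kappa_j(u)\ \text{ for all }u,\qquad|\langle g,z\rangle|=1/\tau. \tag{3.6}$$

The *row of $z$* is this vector $g$, rounded; the row of $0$ is $0$. It satisfies (3.4), because $\kappa_j\ge\|\cdot\|$. It is determined by $j$, $c_j$ and $z$ alone. *Its recomputation makes no use of other rows.*

Suppose that (3.1)–(3.3) have held at all stages up to $j$. Then

$$c_j+\frac1{2P}U\subset K_j,\qquad K_j-K_j\subset P^8U. \tag{3.7}$$

The first inclusion follows from (3.5), since (2.1) and (3.3) give $\gamma_j(z)\le\sqrt{\pi/2}\,P|z|$. For the second, let $v\in K_j-K_j$. The sets $K_i$ decrease, so (3.2) gives $\kappa_i(v)\le P^6$ for all $i\le j$. By (3.4), $|v|^2\le P(2P^6)^2\le P^{16}$.

**8. Computing with the unstored metric.** Linear equations can be solved in nearly linear space, and a fast method is given in **(11)**. An elementary one suffices here.

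**LEMMA 4.** *A system $Sz=b$, whose data have $O(L)$ bits per entry, can be solved with negligible error using $(nL)^{O(1)}$ evaluations of entries of $S$ and $O(nL)$ further bits.*

*Proof.* Clear denominators. By Cramer's rule it suffices to compute determinants of integer matrices $M$ whose entries are available on demand. Such a determinant has $O(nL)$ bits.

Let $p>n$ be a prime. Each of the traces of $M,M^2,\dots,M^n$ can be found modulo $p$ by applying $M$ repeatedly to one coordinate vector at a time. This takes $O(n\log p)$ bits. Newton's identities then give $\det M$ modulo $p$. We combine the residues successively, for $O(nL)$ primes of size $(nL)^{O(1)}$, by the Chinese remainder theorem. The coordinates of $z$ are computed and rounded one at a time. ∎

We can also draw a standard Gaussian vector in normalized coordinates. If the $\zeta_g$ are independent standard normal variables, then $S^{-1}\sum_g\zeta_gg$ has covariance $S^{-1}$. One pass through the rows and one use of Lemma 4 produce it with negligible error.

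We shall draw $P^{O(1)}$ standard Gaussian variables and vectors in all. Except with probability at most $1/P$, they all have length at most $P$. We count the exceptional event as a failure.

**9. The next center.** Assume (3.1)–(3.3) up to stage $j$, and write

$$K=K_j,\qquad c=c_j,\qquad K'=K(t_j/2),\qquad D=K'-K'.$$

By convexity,

$$\tfrac12(K+x^*)\subset K'\subset K,\qquad\tfrac12(K+K')\subset K_{j+1}\subset K. \tag{3.8}$$

We use normalized coordinates, and we denote by $\pi$ the nearest-point projection on $D$. The next lemma is an application of the relaxation method.

**LEMMA 5.** *If $|v|\le P^5$, one can find $y,y'\in K'$ with $|y-y'-\pi(v)|\le1/P$, using $(PL)^{O(1)}$ queries and $O(nL)$ further bits.*

*Proof.* Put $\varphi(y,y')=|y-y'-v|$, and let $\varphi^*\le|v|$ be its minimum on $K'\times K'$. By (3.7) and (3.8), this product contains a ball of radius $1/(4P)$. Shrink that ball toward a minimizer in the ratio $P^{-16}/2$. We obtain a ball $W\subset K'\times K'$ of radius $\eta=P^{-17}/8$, on which $\varphi\le\varphi^*+P^{-8}$.

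Start from the pair $(c,c)$. If the current pair is outside $K'\times K'$, move a distance $\eta$ along the inner normal of a separating hyperplane supplied by the oracle. Otherwise, record the pair if it is the best so far, and move a distance $\eta$ against the gradient of $\varphi$; if $\varphi=0$, stop. The directions are computed by Lemma 4.

Until we meet a pair of $K'\times K'$ with $\varphi\le\varphi^*+P^{-8}$, each move is along the inner normal of a half-space which contains $W$ and has the current pair on its boundary. The squared distance to the center of $W$ then falls by at least $\eta^2$, or by $\eta^2/2$ after rounding. It starts below $2P^{16}$.

After $P^{O(1)}$ moves the recorded pair therefore has $\varphi\le\varphi^*+2P^{-8}$. For that pair,

$$|y-y'-\pi(v)|^2\le\varphi^2-\varphi^{*2}\le5P^{-3}.\qquad∎$$

Put $R=P^4$ and $T=P^9$. For $b=1,\dots,T$, draw a standard Gaussian vector $\xi_b$ and apply Lemma 5 to $R\xi_b$, obtaining $y_b,y_b'$. Keeping only a running sum, form

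$$\bar y=\frac1{2T}\sum_b(y_b+y_b'),\qquad c_{j+1}=\tfrac12(c+\bar y).$$

Since $T$ is a power of 2 and $J=O(L)$, these points have $O(L)$ bits per coordinate without rounding.

**LEMMA 6.** *The point $c_{j+1}$ satisfies (3.1), and $\gamma_{j+1}\le2\gamma_j$. Apart from an event of probability at most $3n^2/P$ and the exceptional event of § 8, it also satisfies (3.2).*

*Proof.* Since $\bar y\in K'$,

$$t_{j+1}-\ell_i(c_{j+1})=\tfrac12\big(t_j-\ell_i(c)\big)+\tfrac12\big(t_j/2-\ell_i(\bar y)\big)\ge\tfrac12\big(t_j-\ell_i(c)\big).$$

This gives $\gamma_{j+1}\le2\gamma_j$. Convexity of $f$ and of the norm gives (3.1) in the same way.

Let $\xi$ be standard Gaussian, and put $d=\pi(R\xi)$ and $M=R^{-1}\mathbf E\,d\xi^T$. The map $\pi$ is Lipschitz and is the gradient of a convex function. Integration by parts therefore shows that $M$ is symmetric.

If $v\in D$, then also $-v\in D$, and the characteristic property of the projection gives

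$$|\langle R\xi-d,v\rangle|\le\langle R\xi-d,d\rangle\le R^2|\xi|^2/4 .$$

By the symmetry of $M$, Schwarz's inequality and $\mathbf E|\xi|^4\le3n^2$,

$$|(I-M)v|=R^{-1}\big|\mathbf E\,\xi\langle R\xi-d,v\rangle\big|\le nR/2 .$$

Now let $\widehat M=(RT)^{-1}\sum_b(y_b-y_b')\xi_b^T$. The matrix $d\xi^T$ has Frobenius norm at most $R|\xi|^2$. By Chebyshev's inequality, the mean of $T$ independent copies is within 1 of $RM$, except with probability $3n^2R^2/T=3n^2/P$. The errors of Lemma 5 add at most 1. Thus $\widehat M-M$ has norm at most $2/R$. Since $|v|\le R^2$ on $D$, we obtain from (3.7)

$$(I-\widehat M)v\in3nR\,U\subset6nPR\,(K-c).$$

On the other hand, $|\langle\xi_b,v\rangle|\le PR^2$. Hence, for some $\lambda_b\in[-1,1]$,

$$\widehat Mv=\frac{PR}T\sum_b\lambda_b(y_b-y_b')\in2PR\,(K'-\bar y).$$

The inclusion holds because $\frac12(y_b+y_b')+\frac12\lambda_b(y_b-y_b')\in K'$ for each $b$.

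Both $K-c$ and $K'-\bar y$ contain the origin. Adding the last two relations and using (3.8), we find $D\subset12nPR\,(K_{j+1}-c_{j+1})$. Also $K_{j+1}-K_{j+1}\subset K-K\subset2D$. As $24nPR\le P^6$, this proves (3.2). ∎

**10. Restoring the metric.** Having found $c_{j+1}$, we add its rows for the ball. Write $\gamma=\gamma_{j+1}$. By Lemma 6, $\mu(\gamma,S)\le2P$, and we must reduce this to $P$.

A *round* consists of the following steps. Draw a table as in § 5, in the current normalized coordinates, and draw $N$ words. Store the words, and store the rounded table in the original coordinates. For each of the $N$ words, append to the list the row of the corresponding sum of stored vectors.

**LEMMA 7.** *If $P<\mu(\gamma,S)\le2P$ before a round, then with probability at least $\frac12$ the round multiplies $\mu(\gamma,S)$ by at most $1-\omega/4$.*

*Proof.* Normalize so that $S=I$ before the round. By (2.1),

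$$P/\sqrt{2h}\le\Lambda\le3P .$$

We first show that the new rows are close to gradients of $\gamma$. We compare both with difference quotients, as in **(10)**.

Call $x$ *regular* if $|x|\le\sqrt P$ and $\gamma(x)\ge3|x|+4$. A standard Gaussian vector is irregular with probability at most

$$n/P+7\sqrt P/\Lambda\le n/P+7\sqrt{2h/P}.$$

If $C_1$ is large, all $N$ vectors $x_w$ are thus regular with probability at least $0.9$.

Let $x=x_w$ be regular. Put $\alpha=P^{-4}$, and let $e_1,\dots,e_n$ be an orthonormal basis. At $x$ and at each point $x\pm\alpha e_i$ we have $\gamma\ge3|\cdot|$. By (3.5), $\kappa_{j+1}$ and $\gamma$ differ negligibly at these points.

Let $\tilde g_w$ be the row belonging to $w$, with its sign suitably chosen. By (3.5) and (3.6) it has norm $O(P)$, and for a negligible $\nu$,

$$\langle\tilde g_w,x\rangle\ge\gamma(x)-\nu,\qquad\langle\tilde g_w,x\pm\alpha e_i\rangle\le\gamma(x\pm\alpha e_i)+\nu .$$

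The gradient $\nabla\gamma(x)$ satisfies the same inequalities. They confine the $i$th coordinates of both vectors to one interval, so that

$$|\tilde g_w-\nabla\gamma(x)|\le\sum_i\frac{\gamma(x+\alpha e_i)+\gamma(x-\alpha e_i)-2\gamma(x)+4\nu}{\alpha}. \tag{3.9}$$

The function $u\mapsto\mathbf E\gamma(x+ue_i)$ has second derivative at most $\Lambda$, by integration by parts. The right side of (3.9) is non-negative for every $x$, and its expectation is at most $n(\Lambda\alpha+4\nu/\alpha)\le4n/P^3$. With probability at least $0.9$, its sum over the $N$ words is at most $\frac12$.

Suppose that both of these events occur. We have

$$\langle\tilde g_w,z\rangle^2\ge\tfrac12\langle\nabla\gamma(x_w),z\rangle^2-|\tilde g_w-\nabla\gamma(x_w)|^2|z|^2 .$$

Summing over the words, we see that the new matrix satisfies

$$I+\sum_w\tilde g_w\tilde g_w^T\succeq\tfrac12G,$$

where $G$ is the matrix of Lemma 3. With probability at least $0.7$ this holds together with the conclusion of Lemma 3. Since $P\ge4\sqrt{2n}/\omega$, Lemma 2 then applies. ∎

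**11. Proof of the Proposition.** We begin with $c_0=0$ and its rows for the ball, so that $S=I$. Since $f(x^*)\le0$, we have $f(0)\le1$ and $f\le2$ on $B$. Thus $K_0=B$, and (3.1) and (3.2) hold. Also $\gamma_0\le\kappa_0=\|\cdot\|$, which gives (3.3).

Each later stage consists of the construction of § 9, the addition of the rows for the ball, and $C_2h$ rounds. Here $C_2$ is a large absolute constant, chosen before $C_1$.

*Probability of success.* No round increases $\mu(\gamma_{j+1},S)$, and $O(h)$ successful rounds reduce it from $2P$ to $P$. By Lemma 7 and the binomial tail bound, (3.3) is restored except with probability $1/(10J)$. The total probability of failure is at most

$$\frac1{10}+\frac{3n^2J+1}P<\frac13 .$$

In the absence of failure, $c_J\in K(\varepsilon)$.

*Storage.* There are $O(hL)$ rounds. The number of rows is $O(JhN)=O(nh^4)\le P$, as we assumed. For each round we keep $sk=O(h^4)$ vectors of $O(nL)$ bits, and $N$ words of $O(h\log h)$ bits. We also keep the centers. The remaining work takes $O(nL)$ bits. The total is

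$$O(nh^5L^2)=O(nh^7).$$

*Queries.* A row is recomputed with $O(L)$ queries from its word, its table and its center. An entry of $S$ therefore costs $O(PL)$ queries, at every stage. The whole procedure uses $(PL)^{O(1)}$ such evaluations and other queries, and this is $(nh)^{O(1)}$ in all.

Finally, we stop the procedure if it ever exceeds these bounds. The bounds then hold even after a failure, and even if no point $x^*$ exists. ∎

## IV. Proofs of the Theorems

**12. Deduction from the Proposition.**

*Proof of Theorem 1.* Let $\sigma_i(x)$ be the signed distance from $x$ to the boundary of $H_i$, positive outside $H_i$. Put $f=\max_i\sigma_i$ in Case 1, and $f=\varepsilon+\max_i\sigma_i$ in Case 2. In both cases $\min_Bf\le0$.

If a query falls in $A$, we stop. At any other point, the furthest half-space gives the value and a subgradient of $f$, and hence the answer required in § 6. A point of $K(\varepsilon)$ has the asserted property. ∎

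*Proof of Theorem 3.* After subtracting a constant from the approximating maximum, we may assume that it lies below $f$. For $C$ large, the Proposition then applies to $f-v$, with accuracy $\varepsilon/2$, whenever $v\ge\min_Bf$.

We bisect on $v\in[-2,1]$. For each trial value we make $O(h)$ independent runs and test their outputs. If one of them has $f\le v+\varepsilon/2$, we keep it and take $v$ as the new upper end. Otherwise we take $v$ as the new lower end. The origin serves for the initial upper end.

With probability at least $\frac23$, the lower end never exceeds $\min_Bf$. When the interval has length at most $\varepsilon/2$, the point last kept is as required. The runs reuse the same storage. ∎

*Proof of Theorem 2.* The gauge $p$ of $A$ is a maximum of at most $m$ linear forms, and it is $(1/\rho)$-Lipschitz. For $v\in[-1,1]$ put

$$f(x)=\max\{\langle b,x\rangle-v,\ \rho(p(x)-1)\}.$$

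Then $K(t)$ is the intersection of $B$, a known half-space, and $(1+t/\rho)A$. The given oracle therefore supplies the oracle of § 6.

If $v\ge\min_A\langle b,\cdot\rangle$, the Proposition finds $x\in K(\rho\varepsilon/4)$. The point $x/(1+\varepsilon/4)$ lies in $A$, and its value is at most $v+\varepsilon/2$. We bisect on $v$ as before. ∎

Motzkin and Schoenberg **(14**, § 9**)** asked how far their results extend to infinite classes of half-spaces. Ours extend to classes which depend on few parameters.

**COROLLARY.** *Let the half-spaces $H_u$, $u\in[0,1]^q$, have a common point in $B$. Suppose that their signed distances satisfy*

$$|\sigma_u(x)-\sigma_{u'}(x)|\le\Gamma\|u-u'\|_\infty\qquad(x\in B),$$

*where $q\ge1$ and $\Gamma\ge1$ are given. Put $h'=q\log(2nq\Gamma/\varepsilon)$. With the oracle of Theorem 1, a randomized procedure finds a point within $\varepsilon$ of every $H_u$, with probability at least $\frac23$, using $(nh')^{O(1)}$ queries and $O(nh'^7)$ bits of storage.*

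*Proof.* Let $f=\max_u\sigma_u$ and $X=2nq\Gamma/\varepsilon\ge4$. Let the $\ell_i$ be the functions $\sigma_u$ for $u$ in a grid of $m=\lceil X^{C_3}\rceil^q$ points. Their maximum lies below $f$ and within $X^{1-C_3}$ of it.

Here $h\le3C_3h'$, so that $\delta\ge(3C_3X^3)^{-C_0}$. For a large absolute constant $C_3$ this exceeds $X^{1-C_3}$. The Proposition then applies as in the proof of Theorem 1. ∎
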